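# Least-Density Approximations of a Pareto Front Are Triangular Cluster Crystals

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which sets of solutions are rated best by the density function that Ju and Kim use to spread solutions over a Pareto front. We treat three objectives and the sharing function $(1-(r/\sigma)^\alpha)_+$ with any $\alpha\ge1$. We prove a sharp lower bound for the sum of the density values of any number of points in a convex region of the projection plane, and we find all cases of equality. The bound extends Oler's packing inequality to points that may come arbitrarily close or coincide. It shows that the best sets do not become finer as they grow: the solutions pile up on a triangular lattice of spacing $\sigma$. This holds exactly for polygons that fit the lattice, including the linear front with its Das–Dennis points, and asymptotically for general fronts as $\sigma\to0$. It fails for every $\alpha<1$. In physical terms, the result is a planar version of Sütő's theorem on tower lattices.

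## 1. Introduction

An approximation of a Pareto front should cover the front evenly. With three objectives the solutions have no natural order, so crowding is often measured by a kernel. The trust region method of (Ju and Kim, 2022) projects the non-dominated solutions onto a plane, adds up their influence functions as in (Farhang-Mehr and Azarm, 2002), and explores around the solution where this density is least. One of its two kernels is the sharing function of (Goldberg and Richardson, 1987), with exponent $\alpha\in\mathbf N$.

The method treats low density as a sign of uniformity. It is therefore natural to ask which sets of $N$ solutions have the lowest density on average. Exact answers to related questions in multiobjective optimization mainly concern ordered sets. Equal spacing is optimal for the Solow–Polasky diversity on lines and ordered fronts (Emmerich, Nezhadmoghaddam and Falcón Cardona, 2026), while points can collide for the kernels $e^{-|x-y|^q}$ on an interval (Emmerich, 2026).

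The same question asks for the ground states of a bounded repulsive pair potential. Mean-field theory predicts that such particles can gather in clusters on a lattice whose spacing does not depend on the density (Likos et al., 2007). On the line this is proved in (Sütő, 2011b) for potentials of range one lying above the ramp $(1-r)_+$, and in (Edwin, 2024) for $(1+r^m)^{-1}$ with even $m>2$. In the plane it is proved for the step potential (Sütő, 2011a), which is the limit $\alpha\to\infty$ of the sharing function. We know of no earlier planar result for a finite $\alpha$. The ramp is positive definite on the line, but in the plane its Fourier transform changes sign infinitely often. For the same reason, the exclusion of lattice ground states for cusped potentials in (Sütő, 2011a), which assumes an eventually positive transform, does not apply to it.

Other planar crystallization theorems concern potentials with a strongly repulsive core (Theil, 2006), completely monotone functions of the squared distance (OpenAI, 2026) and the Coulomb interaction (Muratov and Simon, 2026). They do not cover the sharing function, and their optimal lattices carry one particle per site.

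Our contributions are as follows. (1) Let $K$ be a planar convex body with area $A$ and perimeter $P$. For all $y_1,\dots,y_N\in K$ and every integer $k\ge1$, we prove

$$\sum_{i,j=1}^N(1-|y_i-y_j|)_+\ \ge\ (2k+1)N-k(k+1)\Big(\frac{2}{\sqrt3}A+\frac12P+1\Big). \tag{1.1}$$

For $k=1$ and points at mutual distances at least one, this is the inequality of (Groemer, 1960; Oler, 1961). (2) We determine the cases of equality, which gives all minimizers on lattice polygons once $N$ is at least the number of lattice points. We also show that the ramp in (1.1) cannot be lowered at any distance between 0 and 1. (3) For fronts that need not be convex or connected, we prove that the minimizers form locally triangular arrays of clusters as $\sigma\to0$.

Oler's inequality can be proved by summing an inequality for one triangle over a triangulation (Folkman and Graham, 1969). We sum instead over the triangles whose circumcircles enclose exactly $k-1$ points, whose covering properties were found in (Edelsbrunner, Garber and Saghafian, 2024). One pair of points can be a side of many such triangles. The main new step is an inequality for one triangle whose side weights telescope along the circles through each pair.

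Section 2 states the problem. Section 3 develops the geometric tools, and section 4 proves the main theorems. Section 5 applies them to test fronts, and section 6 concludes.

## 2. Multiobjective optimization

### 2.1. *Problem statement*

Consider the problem $\min_x (f_1(x),f_2(x),f_3(x))$. As in (Ju and Kim, 2022), the objective space is projected orthogonally along the direction from the utopia point to the anti-utopia point. We assume that this direction has positive components. The projection is then injective on the Pareto front, since of two points with the same image one dominates the other.

Let $K\subset\mathbf R^2$ be the closure of the projected front, and assume that it is compact. We write $A(\cdot)$ for area and $P(\cdot)$ for perimeter. A convex body is a compact convex set with interior points. Distances are Euclidean.

**Definition 2.1.** An *archive* is a list $Y=(y_1,\dots,y_N)$ of points of $K$. Repetitions are allowed, and points are always counted with multiplicity. We put $d_{ij}=|y_i-y_j|$.

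### 2.2. *Density function*

**Assumption 1.** The function $\phi:[0,\infty)\to\mathbf R$ is lower semicontinuous, and for some $\sigma>0$,

$$1-r/\sigma\le\phi(r)\le1\quad(0\le r<\sigma),\qquad \phi(r)=0\quad(r\ge\sigma).$$

The sharing function satisfies Assumption 1 for every real $\alpha\ge1$.

**Definition 2.2.** The *density function* and the *total density* of $Y$ are

$$D(y)=\sum_{j=1}^N\phi(|y-y_j|),\qquad E(Y)=\sum_{i=1}^ND(y_i).$$

An archive is *optimal* if it minimizes $E$ among all archives of $N$ points in $K$.

The numbers $D(y_i)$ are those compared in Algorithm 1 of (Ju and Kim, 2022). Optimal archives exist by compactness. If $\phi$ is continuous and $K$ is a convex body, forbidding repetitions does not change the infimum of $E$, and every minimizing sequence accumulates only at optimal archives.

**Definition 2.3.** For a convex body $K$, put

$$M(K)=\frac{2A(K)}{\sqrt3\,\sigma^2}+\frac{P(K)}{2\sigma}+1.$$

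We call $K$ a *lattice polygon* if it is a union of tiles of a regular tiling by equilateral triangles of side $\sigma$. The vertices of these tiles are its *nodes*.

A corner and a side of a lattice polygon determine the tiling. If there are $t$ tiles and $b$ boundary edges, then $M(K)=t/2+b/2+1$. By Euler's formula this is the number of nodes.

**Lemma 2.4.** (Fejes Tóth, 1953). In a planar set with mutual distances at least one, every Voronoi cell has area at least $\sqrt3/2$. Equality holds only for a regular hexagon of inradius $1/2$ centered at the point.

## 3. Higher-order Delaunay triangles

### 3.1. *An inequality for one triangle*

Define

$$g(\theta)=\begin{cases}1-\tan^2(\theta/2),&0\le\theta\le\pi/2,\\ \cot^2(\theta/2)-1,&\pi/2\le\theta\le\pi.\end{cases}$$

This function decreases continuously from $1$ to $-1$, and

$$g(\pi-\theta)=-g(\theta),\qquad 1-g(\theta)\ge\theta^2/\pi^2. \tag{3.1}$$

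**Lemma 3.1.** Let $T$ be a nondegenerate triangle with sides $\ell_1,\ell_2,\ell_3$ and opposite angles $\theta_1,\theta_2,\theta_3$. Then

$$H(T):=\frac4{\sqrt3}A(T)-1+\sum_{i=1}^3(1-\ell_i)\,g(\theta_i)\ \ge\ 0,$$

with equality only for the equilateral triangle of side one.

**Proof.** Let $\rho$ be the inradius and $t_i=\tan(\theta_i/2)$. Then $t_1t_2+t_2t_3+t_3t_1=1$. With $s=\sum 1/t_i=1/(t_1t_2t_3)$, we have $\ell_i=\rho(s-1/t_i)$ and $A(T)=s\rho^2$. Put

$$u=\sum g(\theta_i)-1,\qquad v=su,\qquad L=\sum g(\theta_i)\Big(s-\frac1{t_i}\Big)=v+\sum\frac{1-g(\theta_i)}{t_i}.$$

Then $H(T)=\frac4{\sqrt3}s\rho^2-L\rho+u$. For an equilateral triangle of side $\ell$, the value $g(\pi/3)=2/3$ gives $H(T)=(\ell-1)^2$. For every other triangle it suffices to show that the discriminant is negative, that is,

$$L^2<\frac{16}{\sqrt3}\,v. \tag{3.2}$$

First suppose that no angle is obtuse, and put $m=t_1+t_2+t_3$. Then $u=4-m^2$ and $L=v+m$. Also $m>\sqrt3$, because the $t_i$ are not all equal. From $0\le\prod(1-t_i)=2-m-1/s$ we get $m<2$ and $v\ge2+m$. Schur's inequality $\sum_{\rm cyc}t_1^2(t_1-t_2)(t_1-t_3)\ge0$ reads

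$$m^4-5m^2+4+6m/s\ge0,\qquad\text{that is,}\qquad v\le\frac{6m}{m^2-1}.$$

The function $(v+m)^2/v$ increases for $v\ge m$, so

$$\frac{L^2}v\le\psi(m):=\frac{m(m^2+5)^2}{6(m^2-1)}.$$

The derivative $\psi'$ has the sign of $3m^4-10m^2-5$. Hence $\psi$ first decreases strictly and then increases on $[\sqrt3,2]$. Since $\psi(\sqrt3)=16/\sqrt3$ and $\psi(2)=9<16/\sqrt3$, (3.2) follows.

Now suppose that $\theta_3>\pi/2$. Put $\tau=1/t_3$ and $z=t_1t_2$, both in $(0,1)$. Then $t_1+t_2=\tau(1-z)$, $s=\tau/z$ and $u=\tau^2-t_1^2-t_2^2=z(2+2\tau^2-z\tau^2)$. Therefore

$$v=\tau(2+2\tau^2-z\tau^2)\ge\tau^2(4-z),$$

$$0<L=v+\tau(1-z)+\tau(2-\tau^2)=\tau\big(4+(1+\tau^2)(1-z)\big)\le\tau(6-2z).$$

Thus $L^2/v\le(6-2z)^2/(4-z)\le9$, which gives (3.2). $\square$

### 3.2. *Triangles and outer pairs*

Fix an integer $k\ge1$ and a convex body $K$. Call an archive *generic* if its points are distinct, no three are collinear and no four are concyclic.

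**Definition 3.2.** For a generic archive $Y$, let $\mathcal T_j$ be the set of triangles with vertices in $Y$ and exactly $j$ points of $Y$ strictly inside the circumcircle. Let $\mathcal O_j$ be the set of ordered pairs $(a,b)$ of distinct points of $Y$ with exactly $j$ points strictly to the right of the directed line $ab$. Put

$$\mathcal T=\mathcal T_{k-1},\qquad \mathcal O=\mathcal O_0\cup\dots\cup\mathcal O_{k-1}.$$

We call the members of $\mathcal O$ *outer pairs*. Let $\chi(a,b)$ be $1$ if $(a,b)\in\mathcal O$ and $0$ otherwise.

The next two counts go back to (Lee, 1982) and (Lovász, 1971). We include a proof by random sampling in the manner of (Clarkson and Shor, 1989).

**Lemma 3.3.** Let $Y$ be generic.

(i) $\#\mathcal T+\#\mathcal O\ge2kN-k(k+1)$.

(ii) Let a line miss $Y$. At most $k(k+1)/2$ outer pairs lead from a given side of it to the other. The inequality is strict if one side contains fewer than $k$ points.

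**Proof.** Delete each point independently with probability $q\in(0,1)$. Suppose that $n\ge1$ points remain. The number of their Delaunay triangles, plus the number of their ordered pairs with no remaining point to the right, is $2n-2$. This is Euler's formula for $n\ge3$ and is immediate for $n=1,2$. Taking expectations, and correcting for $n=0$, gives

$$(1-q)^3\sum_j\#\mathcal T_j\,q^j+(1-q)^2\sum_j\#\mathcal O_j\,q^j=2(1-q)N-2+2q^N.$$

Divide by $(1-q)^3$ and compare the coefficients of $q^{k-1}$. The series $q^N/(1-q)^3$ has nonnegative coefficients, so (i) follows.

For (ii), let the two sides contain $n_1$ and $n_2$ points, and let $e_j$ pairs of $\mathcal O_j$ lead from the first side to the second. The counterclockwise boundary of the convex hull of the remaining points crosses the line in this direction once if points remain on both sides, and otherwise not at all. Hence

$$(1-q)^2\sum_je_jq^j=(1-q^{n_1})(1-q^{n_2}).$$

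So $e_0+\dots+e_{k-1}$ is the number of integer pairs $(i,j)$ with $0\le i<n_1$, $0\le j<n_2$ and $i+j\le k-1$. This gives (ii). $\square$

Two more quantities will measure the slack in (1.1). We normalize the motion-invariant measure on lines so that the lines meeting a segment have measure equal to its length. By Crofton's formula, the lines meeting $K$ then have measure $P(K)/2$.

**Definition 3.4.** Let $Y$ be any archive in $K$.

(i) $S(Y)$ is the measure of the lines that meet $K$, miss $Y$, and have fewer than $k$ points of $Y$ on one side.

(ii) For $a,b\in Y$, $\vartheta(a,b)$ is the largest $\theta$ such that at least $k$ points $c$ of $Y$, all strictly on the same side of the line $ab$, satisfy $\angle acb\ge\theta$. We put $\vartheta(a,b)=0$ if $a=b$ or if neither side contains $k$ points.

As functions on $K^N$, $S$ is continuous by dominated convergence, and $\vartheta(y_i,y_j)$ is lower semicontinuous.

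The sweep in the next proof, identity (3.3) and the area bound in Lemma 3.6 are essentially in (Edelsbrunner, Garber and Saghafian, 2024). The weighted estimate (3.4) is what connects them with Lemma 3.1.

**Lemma 3.5.** Let $Y$ be generic, and let $a,b\in Y$ be distinct. Let $n_L$ and $n_R$ be the numbers of triangles $abc\in\mathcal T$ with $c$ to the left and to the right of the directed line $ab$. Then

$$n_L-n_R=\chi(a,b)-\chi(b,a). \tag{3.3}$$

Moreover, the weight $w(a,b)=\chi(a,b)+\chi(b,a)+\sum_{abc\in\mathcal T}g(\angle acb)$ satisfies

$$0\le w(a,b)\le2-\vartheta(a,b)^2/\pi^2. \tag{3.4}$$

**Proof.** For $0<\theta<\pi$, let $B_\theta$ be the open disc whose boundary passes through $a$ and $b$ and whose left arc sees $ab$ under the angle $\theta$. A point $c$ on the left lies in $B_\theta$ exactly when $\theta<\angle acb$. A point $c$ on the right lies in $B_\theta$ exactly when $\theta>\pi-\angle acb$.

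Let $n(\theta)$ be the number of points of $Y$ in $B_\theta$. As $\theta$ grows, $n$ falls by one when a left point leaves and rises by one when a right point enters. These events occur at different values of $\theta$. The triangle $abc$ belongs to $\mathcal T$ exactly when the jump caused by $c$ is between $k-1$ and $k$.

Up to finitely many points, the set $J=\{\theta:n(\theta)\le k-1\}$ is a union of disjoint closed intervals $[\theta',\theta'']\subset[0,\pi]$ of positive length. Their endpoints correspond bijectively to the terms of $w(a,b)$:

- An endpoint $\theta'>0$ is a left triangle of $\mathcal T$, with term $g(\theta')$.
- An endpoint $\theta''<\pi$ is a right triangle of $\mathcal T$, with term $g(\pi-\theta'')=-g(\theta'')$.
- The endpoint $\theta'=0$ occurs exactly when $\chi(b,a)=1$, and this term equals $g(0)$.
- The endpoint $\theta''=\pi$ occurs exactly when $\chi(a,b)=1$, and this term equals $-g(\pi)$.

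There are equally many lower and upper endpoints, which is (3.3). Also

$$w(a,b)=\sum_{[\theta',\theta'']}\big(g(\theta')-g(\theta'')\big)\in[0,2],$$

because $g$ is decreasing. Suppose that $\vartheta=\vartheta(a,b)>0$. After exchanging $a$ and $b$ if necessary, the $k$ points in its definition lie on the left. Then $J\subset[\vartheta,\pi]$, so $w(a,b)\le g(\vartheta)+1$. Now (3.1) gives (3.4). $\square$

**Lemma 3.6.** For a generic archive $Y$ in $K$, almost every point lies in at most $k(k+1)/2$ triangles of $\mathcal T$. Furthermore,

$$\sum_{T\in\mathcal T}A(T)\le\frac{k(k+1)}2A(K),\qquad \sum_{(a,b)\in\mathcal O}|a-b|\le\frac{k(k+1)}2P(K)-2S(Y).$$

**Proof.** Let $z\notin Y$ lie on no segment between points of $Y$. Walk from infinity to $z$ along a line that misses $Y$ and all crossings of these segments. When we pass a segment $ab$, named so that we pass from its right to its left, the number of triangles containing us grows by at most $\chi(a,b)$, by (3.3). All these ordered pairs cross our line in the same direction. Lemma 3.3(ii) gives the covering bound, and integration over $K$ gives the area bound.

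By the same lemma, a line that meets $K$ and misses $Y$ is crossed by at most $k(k+1)$ outer pairs. If it is one of the lines measured by $S(Y)$, it is crossed by at most $k(k+1)-2$. Integration over lines gives the length bound. $\square$

## 4. Optimality analysis

### 4.1. *Convex fronts*

In the proofs we rescale so that $\sigma=1$. For an archive $Y$ in a convex body $K$, put

$$\Delta_k(Y)=\sum_{i,j}(1-d_{ij})_+-(2k+1)N+k(k+1)M(K),$$

$$R_k(Y)=2S(Y)+\frac1{\pi^2}\sum_{i<j}\vartheta(y_i,y_j)^2(1-d_{ij})_+.$$

**Lemma 4.1.** Every archive satisfies $\Delta_k(Y)\ge R_k(Y)\ge0$. A generic archive satisfies

$$\Delta_k(Y)\ge R_k(Y)+\sum_{T\in\mathcal T}H(T)+\frac4{\sqrt3}\Big(\frac{k(k+1)}2A(K)-\sum_{T\in\mathcal T}A(T)\Big), \tag{4.1}$$

where all terms on the right are nonnegative.

**Proof.** Let $Y$ be generic. Sum the definition of $H$ over $\mathcal T$ and collect the terms that belong to each pair of points. This gives

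$$\sum_{\mathcal T}H(T)=\frac4{\sqrt3}\sum_{\mathcal T}A(T)-\#\mathcal T-\#\mathcal O+\sum_{\mathcal O}|a-b|+\sum_{i<j}w(y_i,y_j)(1-d_{ij}).$$

By (3.4), $w(y_i,y_j)(1-d_{ij})\le\big(2-\vartheta(y_i,y_j)^2/\pi^2\big)(1-d_{ij})_+$. Together with Lemma 3.3(i) and the length bound of Lemma 3.6, this yields

$$\sum_{\mathcal T}H(T)+R_k(Y)\le\frac4{\sqrt3}\sum_{\mathcal T}A(T)-2kN+k(k+1)\Big(\frac{P(K)}2+1\Big)+2\sum_{i<j}(1-d_{ij})_+.$$

Since $\sum_{i,j}(1-d_{ij})_+=N+2\sum_{i<j}(1-d_{ij})_+$, this is (4.1). Its terms are nonnegative by Lemmas 3.1 and 3.6.

Generic archives are dense in $K^N$, $\Delta_k$ is continuous, and $R_k$ is lower semicontinuous. Hence $\Delta_k\ge R_k$ holds for all archives. $\square$

**Theorem 4.2.** Suppose that Assumption 1 holds. For every archive $Y$ of $N$ points in a convex body $K$ and every integer $k\ge1$,

$$E(Y)\ge(2k+1)N-k(k+1)M(K). \tag{4.2}$$

Equality holds if and only if $K$ is a lattice polygon and $Y$ has $k$ or $k+1$ points at each node and no other points.

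**Proof.** Since $\phi(r)\ge(1-r)_+$, Lemma 4.1 gives (4.2).

Let $Z$ be the set of distinct points of $Y$, with multiplicities $n_z$. If the points of $Z$ are at least one apart, then $E(Y)=\sum n_z^2$, and the difference between the two sides of (4.2) is

$$\sum_{z\in Z}(n_z-k)(n_z-k-1)+k(k+1)\big(M(K)-\#Z\big). \tag{4.3}$$

This vanishes for the archives in the statement.

Conversely, suppose that equality holds. Then $R_k(Y)=0$. Assume that two points $a,b$ of $Y$ satisfy $0<|a-b|<1$. Then $\vartheta(a,b)=0$, so each open side of the line $ab$ contains fewer than $k$ points. Take a parallel line that meets the interior of $K$ and misses $Y$. Its side away from $ab$ contains fewer than $k$ points, and the same is true for all nearby lines. Hence $S(Y)>0$, a contradiction.

So the points of $Z$ are at least one apart, and (4.3) is zero. Lemma 4.1 gives $2(M(K)-\#Z)=\Delta_1(Z)\ge0$, and each term of the sum in (4.3) is nonnegative. Therefore $n_z\in\{k,k+1\}$ and $\Delta_1(Z)=0$.

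It remains to identify $Z$. Approximate it by generic sets in $K$ and apply (4.1) with $k=1$. Along a subsequence, the same triples of indices form $\mathcal T$. The limit triangles of positive area have disjoint interiors by Lemma 3.6. By (4.1) they have $H=0$ and total area $A(K)$. Thus $K$ is tiled by unit equilateral triangles with vertices in $Z$.

A point of a tile other than a vertex is at distance less than one from a vertex, so it is not in $Z$. Hence the tiling is edge-to-edge. Any two tiles are joined by a path in the interior of $K$ that avoids $Z$, so all tiles belong to one regular tiling. Thus $K$ is a lattice polygon and $Z$ is its set of nodes. $\square$

**Corollary 4.3.** Suppose that Assumption 1 holds. Let $K$ be a lattice polygon with $M$ nodes, and let $N\ge M$. The optimal archives are exactly those supported on the nodes, with $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$ points at each.

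**Proof.** These archives exist, and they are the cases of equality in (4.2) for $k=\lfloor N/M\rfloor$. $\square$

**Corollary 4.4.** Suppose that Assumption 1 holds and $K$ is a convex body. Then $E(Y)\ge N^2/M(K)$ for every archive, and every probability measure $\mu$ on $K$ satisfies

$$\iint\phi(|x-y|)\,d\mu(x)\,d\mu(y)\ge\frac1{M(K)}.$$

**Proof.** Inequality (4.2) is trivial for $k=0$. With $x=N/M(K)$ and $k=\lfloor x\rfloor$, we have $(2k+1)x-k(k+1)\ge x^2$, which gives the first claim. For the second, apply the first to the ramp, approximate $\mu$ weakly by empirical measures, and use $\phi(r)\ge(1-r)_+$. $\square$

**Remark 4.5.** The lower bound in Assumption 1 is necessary. Suppose that $\phi(0)=1$, and take $k=1$, two points at distance $r$, and bodies $K$ that shrink to the segment between them. Then (4.2) becomes $\phi(r)\ge1-r/\sigma$.

For the sharing function with $0<\alpha<1$, Corollary 4.3 fails on every lattice polygon and for every $N>M$. Indeed, move one point of a multiply occupied node a small distance $t$ within $K$. Its interaction with that node falls by at least $2(t/\sigma)^\alpha$, while the other terms of $E$ rise by $O(t)$. So $\alpha=1$ is the exact threshold.

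### 4.2. *General fronts*

**Assumption 2.** The compact set $K$ has positive area, and its boundary has area zero.

In this subsection $K$ is fixed and $\sigma\to0$. For each $\sigma$ we take any $\phi$ satisfying Assumption 1 and an optimal archive $Y$ of $N$ points, where

$$N\ge V:=\frac{2A(K)}{\sqrt3\,\sigma^2},\qquad k=\lfloor N/V\rfloor.$$

All estimates are uniform in $\phi$, $N$ and $Y$, so $k$ may stay bounded or grow at any rate.

We again use $\sigma$ as the unit of length. The front becomes $K'=K/\sigma$, of area $\sqrt3V/2$. Cover $K'$ by the closed squares $Q$ of a grid of mesh $\sigma^{-1/2}$ that meet it. Since $K$ is compact,

$$\sum_QM(Q)=(1+o(1))V. \tag{4.4}$$

Assign each point of $Y$ to one square containing it, and let $Y_Q$ be the resulting archive in the convex body $Q$.

**Lemma 4.6.** Suppose that Assumptions 1 and 2 hold. Then

$$E(Y)=(2k+1)N-k(k+1)V+o(k^2V),\qquad\sum_Q\Delta_k(Y_Q)=o(k^2V).$$

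**Proof.** By averaging over translations, some triangular lattice of spacing one has at least $\lceil V\rceil$ points in $K'$. Since $kV\le N<(k+1)V$, we can distribute $N$ points over $\lceil V\rceil$ of them so that no site receives more than $k+1$ and at most one receives fewer than $k$. The computation in (4.3) gives

$$E(Y)\le(2k+1)N-k(k+1)V+k(k+1).$$

On the other hand, dropping the interactions between different squares gives

$$E(Y)\ge\sum_Q\Delta_k(Y_Q)+(2k+1)N-k(k+1)\sum_QM(Q).$$

Both claims follow from (4.4) and $\Delta_k(Y_Q)\ge0$. $\square$

**Lemma 4.7.** Suppose that Assumptions 1 and 2 hold. Then $\sum_{i,j}d_{ij}^2(1-d_{ij})_+=o(k^2V)$.

**Proof.** If $E(Y)=N$, the sum is zero. So let $E(Y)>N$. Moving $y_i$ to a point $z\in K'$ cannot decrease $E$. Hence

$$D(z)\ge D(y_i)-1\qquad\text{for all }z\in K'\text{ and all }i. \tag{4.5}$$

The mean of $D$ over $K'$ is at most $\pi N/A(K')\le8k$, so $D(y_i)\le9k$. Thus a set of diameter $1/2$ contains at most $18k$ points, and a unit disc contains $O(k)$ points.

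Averaging (4.5) over $i$ gives $D(z)\ge E(Y)/N-1>0$. By Lemma 4.6 and $kV\le N$, we have $E(Y)/N\ge3k/4$ for small $\sigma$. Since $\phi\le1$, every open unit disc centered in $K'$ contains at least $\max\{1,3k/4-1\}\ge k/3$ points.

Call a point of $Y$ marginal if it is within distance $8$ of $\partial K'$ or of a grid line. By Assumption 2, the unit discs around the marginal points cover an area $o(V)$. So there are $o(kV)$ marginal points, and the pairs that involve one contribute $o(k^2V)$ to the sum.

Now let $a\in Y_Q$ not be marginal, and let $b\in Y$ satisfy $0<|a-b|<1$. Then $b\in Y_Q$. Let $c$ be the midpoint of $ab$ and $\nu$ a unit normal to $ab$. The open unit discs centered at $c+2\nu$, $c+4\nu$ and $c+6\nu$ are disjoint, lie in the interior of $Q$, and have their centers in $K'$. Together they contain at least $k$ points of $Y_Q$.

Each such point $y$ lies on the same side of the line $ab$, at distance more than $1$ from it, and within distance $8$ of both $a$ and $b$. Computing the area of the triangle $ayb$ in two ways gives $\sin\angle ayb\ge|a-b|/64$. Therefore $\vartheta(a,b)\ge|a-b|/64$ in the archive $Y_Q$. By Lemma 4.1, these pairs contribute at most a constant times $\sum_Q\Delta_k(Y_Q)$, which is $o(k^2V)$. $\square$

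**Theorem 4.8.** Suppose that Assumptions 1 and 2 hold, and let $Y$ be an optimal archive with $N\ge V$. As $\sigma\to0$, there are numbers $\eta\to0$ and sets of sites $Z\subset K$ with the following properties.

(i) $\#Z=(1+o(1))V$, and the sites are at least $(1-\eta)\sigma$ apart.

(ii) All but $o(N)$ points of $Y$ lie within distance $\eta\sigma$ of a site.

(iii) Fix $\varepsilon>0$. For all but $o(V)$ sites $z$, the number $n_z$ of points within distance $\eta\sigma$ of $z$ differs from $k$ or from $k+1$ by at most $\varepsilon k$.

(iv) Fix $\varepsilon>0$. All but $o(V)$ sites are the center of a regular hexagon of side $\sigma$ each of whose vertices is within distance $\varepsilon\sigma$ of a site.

**Proof.** We keep $\sigma$ as the unit of length. Put $W_i=\sum_jd_{ij}^2(1-d_{ij})_+$. By Lemma 4.7 we can choose positive $\eta\to0$ with $\sum_iW_i\le\eta^5k^2V$. Call $y_i$ good if $W_i\le\eta^4k$. At most $\eta kV$ points are not good.

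Let $Z$ be a maximal set of good points with mutual distances at least $1-\eta$. The case $k=1$ of Lemma 4.1, after a dilation, gives $\#(Z\cap Q)\le M(Q)/(1-\eta)^2$. So $\#Z\le(1+o(1))V$ by (4.4).

Every good point is at distance less than $1-\eta$ from a site. Each site is good, and $d^2(1-d)\ge\eta^3$ on $[\eta,1-\eta]$. So at most $\eta k$ points have their distance to a given site in this interval. Hence all but $\eta k(V+\#Z)=o(N)$ points lie within distance $\eta$ of a site. This is (ii).

For small $\eta$ the clusters are disjoint, so $E(Y)\ge(1-2\eta)\sum n_z^2$. Lemma 4.6 and (ii) now give

$$0\le\sum_{z\in Z}(n_z-k)(n_z-k-1)\le k(k+1)(\#Z-V)+o(k^2V).$$

This proves (i) and shows that the sum is $o(k^2V)$. Each term is at least the squared distance from $n_z$ to $\{k,k+1\}$, so (iii) follows.

For (iv), dilate $Z$ by the factor $1/(1-\eta)$, so that its mutual distances are at least one. Let $C_z$ be the part of the Voronoi cell of $z$ within distance one of $z$. If we extend the set to a maximal subset of the plane with mutual distances at least one, the new cell of $z$ lies in $C_z$. So Lemma 2.4 gives $A(C_z)\ge\sqrt3/2$, with equality only if six sites form a regular hexagon of side one around $z$.

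The area of $C_z$ depends continuously on the boundedly many sites within distance two of $z$. By compactness, there is a $\delta>0$ such that $A(C_z)\le\sqrt3/2+\delta$ forces six sites to lie within distance $\varepsilon/2$ of the vertices of such a hexagon. The sets $C_z$ do not overlap and lie in the unit neighborhood of $K'/(1-\eta)$, whose area is $(1+o(1))\sqrt3V/2$. By (i), only $o(V)$ of them have area greater than $\sqrt3/2+\delta$. Undoing the dilation gives (iv). $\square$

## 5. Illustrations

### 5.1. *Linear front*

Project the front $\{f\ge0:f_1+f_2+f_3=1\}$ along $(1,1,1)$, and let $\sigma=\sqrt2/h$ with $h\in\mathbf N$. The image is a lattice polygon. Its nodes are the $M=(h+1)(h+2)/2$ points of the front with coordinates in $h^{-1}\mathbf Z$, which are the reference points of (Das and Dennis, 1998). By Corollary 4.3, for every $\alpha\ge1$ and every $N\ge M$, an optimal archive uses these points and no others.

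For example, take $h=2$, $\alpha=1$ and $N=15$. The evenly spread archive consisting of the Das–Dennis points with four divisions has 30 pairs at distance $\sigma/2$ and 18 pairs at distance $\sqrt3\sigma/2$. Its total density is $81-18\sqrt3\approx49.8$. The minimum is $39$, attained only by three double and three triple points at the six nodes.

At an optimal archive, the density function does not detect the empty regions. Put $k=\lfloor N/M\rfloor$. The sum of the distances to the vertices of a tile is strictly convex and equals $2\sigma$ at each vertex. Hence $D(y)>k$ at every $y\in K$ that is not a node, whereas $D=k$ at a node occupied $k$ times. Every unoccupied point of the front is rated as more crowded than a point that is already present $k$ times.

### 5.2. *DTLZ2*

The front of DTLZ2 is an octant of the unit sphere. Its projection along $(1,1,1)$ equals that of the solid octant, so it is convex. It has area $\sqrt3\pi/4$ and perimeter at most $3\pi/2$. For the value $\sigma=0.05$ used in (Ju and Kim, 2022), we get $M(K)\le215\pi+1<677$. By Corollary 4.4, every archive has mean density $E(Y)/N\ge N/677$. As $\sigma\to0$, Theorem 4.8 shows that optimal archives with $N\ge\pi/(2\sigma^2)$ concentrate on $(1+o(1))\pi/(2\sigma^2)$ clusters, however large $N$ is.

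### 5.3. *Comparison with uniform archives*

Let $K$ satisfy Assumption 2, which allows disconnected fronts. Let first $N\to\infty$ and then $\sigma\to0$. For archives that become uniformly distributed on $K$, the quantity $A(K)E(Y)/(\sigma N)^2$ tends to

$$\int_{\mathbf R^2}(1-|y|^\alpha)_+\,dy=\frac{\pi\alpha}{\alpha+2}.$$

For optimal archives it tends to $\sqrt3/2$, by Lemma 4.6. So uniform archives exceed the least total density by about 21% for $\alpha=1$ and about 81% for $\alpha=2$.

## 6. Concluding remarks

We determined the archives of least total density for three objectives and every sharing exponent $\alpha\ge1$: exactly on lattice polygons, and in their local structure on general fronts. Their resolution is set by $\sigma$ and does not improve with the number of solutions. Thus minimizing this density can yield finer approximations only if $\sigma$ decreases as the archive grows.

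These results concern the global minimizers of the criterion. We do not claim that the iterates of the trust region method converge to them. Theorem 4.8 does not give a single lattice orientation across the front. The case of four or more objectives remains open.
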